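\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\TCB}{T_{\mathrm{CB}}}
\newcommand{\sL}{\mathsf{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Conditional Brenier maps via Cholesky factors:\\
A short proof of the Gaussian estimation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Brenier maps turn reference samples into samples from the
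conditionals of a joint distribution. They can be estimated by optimal transport
for a quadratic cost in which one block of variables has a small weight $t$. For
Gaussian measures, \citet{baptista2024} showed that a plug-in estimator of this
kind, built from $n$ samples, has risk $O(n^{-2/3})$ when $t\asymp n^{-1/3}$. We
give a short, elementary proof. Deleting one block of size $O(t)$ from the
estimated transport matrix leaves the exact block Cholesky factor of a nearby
covariance, and this factor is a locally Lipschitz function of the covariance.
The argument gives the stronger bound $O(t^2+n^{-1})$, so the same estimator
attains the parametric rate when $t\lesssim n^{-1/2}$. The guarantee for the
entropic map follows from the same inequality.
\end{abstract}

\section{Introduction}
Suppose we observe $n$ independent draws from a distribution $\mu$ on
$\R^{d_1}\times\R^{d_2}$ and wish to simulate its second block of variables given
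the first. In Bayesian inference, the two blocks are data and parameters, and the
conditional $\mu_{2|1}$ is the posterior.

\paragraph{Conditional Brenier maps.}
Fix a product reference measure $\rho=\rho_1\otimes\rho_2$. The \emph{conditional
Brenier map} is
\begin{align}\label{eq:cb}
  \TCB(x)=\begin{bmatrix*}[l] T^1(x_1)\\ T^2(x_2;x_1)\end{bmatrix*},
\end{align}
where $T^1$ transports $\rho_1$ to the marginal $\mu_1$ and $T^2(\cdot\,;x_1)$
transports $\rho_2$ to $\mu_{2|1}(\cdot\,|\,T^1(x_1))$, both optimally for the
squared Euclidean cost. Its second component thus solves the simulation problem.

\paragraph{Estimation via rescaled costs.}
Following \citet{carlier2010}, one approximates $\TCB$ by the optimal map $T_t$
from $\rho$ to $\mu$ for the cost
\begin{align*}
  c_t(x,y)\defeq\tfrac12\|A_t(x-y)\|^2,\qquad
  A_t\defeq\diag(I_{d_1},\sqrt t\,I_{d_2}),
\end{align*}
with $t\in(0,1]$ small. \citet{baptista2024} analyze a plug-in estimator
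$\widehat T_t$ of this map in the Gaussian case. They bound the statistical and
approximation errors separately:
\begin{align}\label{eq:old}
  \E\|\widehat T_t-T_t\|^2_{L^2(\rho)}\lesssim t^{-1}n^{-1},\qquad
  \|T_t-\TCB\|^2_{L^2(\rho)}\lesssim t^2 .
\end{align}
Their main result (Theorem~4.2 there) is the resulting rate $n^{-2/3}$ at
$t\asymp n^{-1/3}$. The first bound in \eqref{eq:old} rests on a Caffarelli-type
contraction theorem \citep{chewi2023} and a stability theorem for Brenier maps
\citep{manole2024}. The second rests on a second-order expansion of a matrix
square root at a singular matrix, with a coefficient defined by a Lyapunov
equation. We know of no other published proof.

\subsection*{Main contributions}
We prove that theorem without any of these tools. A single deterministic
inequality (Proposition~\ref{prop:key}) takes the place of both halves of
\eqref{eq:old} and gives
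\begin{align*}
  \E\|\widehat T_t-\TCB\|^2_{L^2(\rho)}\lesssim t^2+n^{-1}.
\end{align*}
Its proof uses block multiplication and a two-line Lipschitz estimate for the
square root at a \emph{nonsingular} matrix. As by-products, we show that this
order is exact when the two blocks are correlated, and we recover the entropic
guarantee of \citet[Theorem~4.7]{baptista2024}.

\subsubsection*{Notation}
Let $d=d_1+d_2$. We use $\|\cdot\|$ for the Euclidean norm of a vector and the
Frobenius norm of a matrix. The blocks of a $d\times d$ matrix $M$ are
$M_{ij}\in\R^{d_i\times d_j}$. The relations $M\succeq0$ and $M\succ0$ include
symmetry, and $M^{1/2}$ is the positive semidefinite square root. We write
$a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d_1$, $d_2$ and
the target covariance $\Sigma$, as the constants in \eqref{eq:old} do, and
$a\asymp b$ if $a\lesssim b\lesssim a$. For $S\succ0$, the block Cholesky factor
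is
\begin{align}\label{eq:chol}
  \sL_S\defeq\begin{pmatrix}
    S_{11}^{1/2}&0\\
    S_{21}S_{11}^{-1/2}&(S_{22}-S_{21}S_{11}^{-1}S_{12})^{1/2}
  \end{pmatrix}.
\end{align}

\section{Background}\label{sec:background}
The two facts below serve only to identify the maps under study.

\subsection{Optimal transport}
Let $\rho$ and $\mu$ have finite second moments, and let $\rho$ have a density.
By the theorem of \citet{brenier1991}, a map pushing $\rho$ to $\mu$ is optimal
for the cost $\tfrac12\|x-y\|^2$ if and only if it is $\rho$-a.e.\ the gradient of
a convex function, and there is exactly one such map up to null sets. The change
of variables $(x,y)\mapsto(A_tx,A_ty)$ reduces $c_t$ to this cost. Hence a
transport map $T$ is optimal for $c_t$ exactly when $z\mapsto A_tT(A_t^{-1}z)$ is
such a gradient.

\subsection{Entropic optimal transport}
For a cost $c$ and $\eps>0$, let $\pi_\eps$ minimize
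$\int c\,\mathrm d\pi+\eps\,\mathrm{KL}(\pi\|\rho\otimes\mu)$ over couplings of
$\rho$ and $\mu$. The \emph{entropic Brenier map} is
$x\mapsto\E_{\pi_\eps}[Y\,|\,X=x]$ \citep{pooladian2021}. For
$c(x,y)=\tfrac12\|x-y\|^2$, $\rho=\cN(0,U)$ and $\mu=\cN(b,V)$ with $U,V\succ0$,
the coupling is computed by \citet[Theorem~1]{janati2020}, and its conditional
mean is
\begin{align}\label{eq:janati}
  x\mapsto b+U^{-1/2}\Bigl[\bigl(U^{1/2}VU^{1/2}+\tfrac{\eps^2}{4}I\bigr)^{1/2}
  -\tfrac\eps2I\Bigr]U^{-1/2}x .
\end{align}

\section{Theory for the plug-in estimator: The Gaussian case}\label{sec:theory}
We state the results here and prove them in Appendix~\ref{app:proofs}. The
setting is that of \citet{baptista2024}:
\begin{description}
\item[(G)] The reference is $\rho=\cN(0,I_d)$ and the target is
$\mu=\cN(m,\Sigma)$, with $\Sigma\succ0$.
\end{description}
For $S\succeq0$ and $t\in(0,1]$, put
\begin{align*}
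  B_t(S)\defeq Q_t^{-1}(Q_tSQ_t)^{1/2},\qquad
  Q_t\defeq A_t^2=\diag(I_{d_1},tI_{d_2}).
\end{align*}
The following formulas are known \citep[Proposition~4.1]{baptista2024}; we verify
them for completeness.

\begin{prop}[Closed forms]\label{prop:closed}
Under \textbf{(G)}, $T_t(x)=m+B_t(\Sigma)x$ and $\TCB(x)=m+\sL_\Sigma x$.
\end{prop}

Given i.i.d.\ samples $Y_1,\dots,Y_n\sim\mu$, let $\widehat m$ be their empirical
mean and $\widehat\Sigma$ their empirical covariance, normalized by either $n$ or
$n-1$. The main theorem reads as follows.

\begin{theorem}\label{thm:main}
Assume \textbf{(G)}, and let
\begin{align*}
  \widehat T_t(x)\defeq\widehat m+A_t^{-2}(A_t^2\widehat\Sigma A_t^2)^{1/2}x
  =\widehat m+B_t(\widehat\Sigma)x .
\end{align*}
For all $n\ge2$ and $t\in(0,1]$,
\begin{align*}
  \E\|\widehat T_t-\TCB\|^2_{L^2(\rho)}\lesssim t^2+n^{-1}.
\end{align*}
In particular, the risk is $O(n^{-2/3})$ if $t\asymp n^{-1/3}$, and $O(n^{-1})$
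if $t\lesssim n^{-1/2}$.
\end{theorem}

\begin{remark}
The case $t\asymp n^{-1/3}$ is Theorem~4.2 of \citet{baptista2024}. Their
Remark~4.3 points out that a parametric rate is available if one gives up the
rescaled cost and uses $\sL_{\widehat\Sigma}$ directly. Our proof transfers the
good behavior of the Cholesky factor to the rescaled estimator itself.
\end{remark}

\subsection{One bound for both errors}
Theorem~\ref{thm:main} is obtained by taking $S=\widehat\Sigma$ in the next
inequality, squaring, and averaging.

\begin{prop}\label{prop:key}
Fix $\Sigma\succ0$. For all $S\succeq0$ and $t\in(0,1]$,
\begin{align*}
  \|B_t(S)-\sL_\Sigma\|\lesssim t+\|S-\Sigma\| .
\end{align*}
\end{prop}

The idea is that $B=B_t(S)$ satisfies $BB^\top=S$ and $Q_tB\succeq0$. The second
property makes the diagonal blocks of $B$ positive semidefinite and forces
$B_{12}=tB_{21}^\top$. Once this small block is deleted, what remains is the block
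Cholesky factor of a matrix within $O(t)$ of $S$. It is then enough to compare two
values of the map \eqref{eq:chol}, in which $t$ does not appear.

\subsection{Sharpness of the rate}
The deleted block also supplies a lower bound.

\begin{prop}\label{prop:lower}
In the setting of Theorem~\ref{thm:main},
\begin{align*}
  \E\|\widehat T_t-\TCB\|^2_{L^2(\rho)}\ge
  \frac{\|\Sigma_{21}\|^2}{16\tr\Sigma}\,t^2+\frac{\tr\Sigma}{n}.
\end{align*}
\end{prop}

Thus the risk has exact order $t^2+n^{-1}$ whenever $\Sigma_{21}\ne0$.

\subsection{The entropic bias}
Entropic regularization amounts to perturbing the covariance and subtracting a
diagonal matrix, so Proposition~\ref{prop:key} covers it too.

\begin{theorem}\label{thm:entropic}
Assume \textbf{(G)}, and write $T_{\eps,t}$ for the entropic Brenier map from
$\rho$ to $\mu$ with cost $c_t$. For all $\eps>0$ and $t\in(0,1]$,
\begin{align*}
  \|T_{\eps,t}-\TCB\|^2_{L^2(\rho)}\lesssim t^2+(\eps/t)^2+(\eps/t)^4 .
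\end{align*}
\end{theorem}

For $\eps\asymp t^2$ the right-hand side is $O(t^2)$, which is Theorem~4.7 of
\citet{baptista2024}.

\section{Related work}
\paragraph{Limits of rescaled costs.}
\citet{carlier2010} proved that optimal maps for degenerating quadratic costs
converge to the Knothe--Rosenblatt rearrangement. For smooth data on the torus,
\citet{bonnotte2013} established smooth dependence on the weight by means of the
Nash--Moser theorem. His parametrization of the potential reflects the fact that
the first component of $T_t$ depends on $x_2$ only at order $t$, and the same
pattern is visible in the expansion of \citet[Lemma~B.1]{baptista2024}. We use
its exact linear form, $B_{12}=tB_{21}^\top$, to avoid expanding at all.
\citet[Theorem~3.4]{baptista2025} prove convergence, without a rate, when the
marginals vary together with the weight; Proposition~\ref{prop:key} is a
quantitative Gaussian statement of that type.

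\paragraph{Conditional transport.}
The estimator, the Gaussian problem and the rates $n^{-2/3}$ and $t^2$ are due to
\citet{baptista2024}, the closest work to ours. \citet{kato2026} solve the
Gaussian case of entropic vector quantile regression, where conditioning is imposed
by a constraint instead of a weight. See \citet{baptista2026} for a survey of
transport methods for conditional sampling.

\paragraph{Matrix perturbation theory.}
Regarding an approximate factor as the exact factor of nearby data is the
principle of backward error analysis \citep{wilkinson1963}. The Lipschitz
estimates for square roots \citep{vanhemmen1980} and Cholesky factors
\citep{sun1991} are classical, and Lemma~\ref{lem:chol} reproves the little we
need. Perturbation bounds that are insensitive to diagonal scaling are known for
polar factors \citep{li1997} and square roots \citep{mathias1997}, and the absence
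of a factor $t^{-1}$ in Theorem~\ref{thm:main} is in line with them.
\citet{stewart1984} gives asymptotics for the singular value decomposition when
some columns tend to zero. These last three results are not used here.

\section{Conclusion}
Between Gaussians, the transport matrix for the rescaled cost differs from a block
Cholesky factor by one block of size $O(t)$. This observation proves the known
estimation rate and shows that the plug-in estimator pays no statistical price for
small $t$. Like the theorems they recover, our results do not cover the
non-parametric estimator computed by Sinkhorn's algorithm. Carrying the argument
beyond Gaussians would call for a quantitative stability estimate for conditional
Brenier maps in place of Lemma~\ref{lem:chol}.

\begin{thebibliography}{99}\small

\bibitem[Baptista et~al.(2024)]{baptista2024}
R.~Baptista, A.-A. Pooladian, M.~Brennan, Y.~Marzouk, and J.~Niles-Weed.
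Conditional simulation via entropic optimal transport: Toward non-parametric
estimation of conditional Brenier maps. arXiv:2411.07154, 2024.

\bibitem[Baptista et~al.(2025)]{baptista2025}
R.~Baptista, F.~Hoffmann, M.~V.~H. Nguyen, and B.~Zhang.
Knothe--Rosenblatt maps via soft-constrained optimal transport.
arXiv:2511.04579, 2025.

\bibitem[Baptista et~al.(2026)]{baptista2026}
R.~Baptista, B.~Bloem-Reddy, and B.~Hosseini.
Transport for conditional sampling: Foundations and applications.
arXiv:2611.01436, 2026.

\bibitem[Bonnotte(2013)]{bonnotte2013}
N.~Bonnotte. From Knothe's rearrangement to Brenier's optimal transport map.
\emph{SIAM J. Math. Anal.}, 45(1):64--87, 2013.

\bibitem[Brenier(1991)]{brenier1991}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued
functions. \emph{Comm. Pure Appl. Math.}, 44(4):375--417, 1991.

\bibitem[Carlier et~al.(2010)]{carlier2010}
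G.~Carlier, A.~Galichon, and F.~Santambrogio.
From Knothe's transport to Brenier's map and a continuation method for optimal
transport. \emph{SIAM J. Math. Anal.}, 41(6):2554--2576, 2010.

\bibitem[Chewi and Pooladian(2023)]{chewi2023}
S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's
contraction theorem via covariance inequalities.
\emph{C. R. Math.}, 361:1471--1482, 2023.

\bibitem[Janati et~al.(2020)]{janati2020}
H.~Janati, B.~Muzellec, G.~Peyr\'e, and M.~Cuturi.
Entropic optimal transport between unbalanced Gaussian measures has a closed form.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Kato and Wang(2026)]{kato2026}
K.~Kato and B.~Wang. Entropic vector quantile regression: Duality and Gaussian
case. arXiv:2602.11290, 2026.

\bibitem[Li(1997)]{li1997}
R.-C. Li. Relative perturbation bounds for the unitary polar factor.
\emph{BIT}, 37:67--75, 1997.

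\bibitem[Manole et~al.(2024)]{manole2024}
T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman.
Plugin estimation of smooth optimal transport maps.
\emph{Ann. Statist.}, 52(3):966--998, 2024.

\bibitem[Mathias(1997)]{mathias1997}
R.~Mathias. A bound for the matrix square root with application to eigenvector
perturbation. \emph{SIAM J. Matrix Anal. Appl.}, 18(4):861--867, 1997.

\bibitem[Pooladian and Niles-Weed(2021)]{pooladian2021}
A.-A. Pooladian and J.~Niles-Weed. Entropic estimation of optimal transport maps.
arXiv:2109.12004, 2021.

\bibitem[Stewart(1984)]{stewart1984}
G.~W. Stewart. On the asymptotic behavior of scaled singular value and QR
decompositions. \emph{Math. Comp.}, 43:483--489, 1984.

\bibitem[Sun(1991)]{sun1991}
J.-G. Sun. Perturbation bounds for the Cholesky and QR factorizations.
\emph{BIT}, 31:341--352, 1991.

\bibitem[van Hemmen and Ando(1980)]{vanhemmen1980}
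J.~L. van Hemmen and T.~Ando. An inequality for trace ideals.
\emph{Comm. Math. Phys.}, 76:143--148, 1980.

\bibitem[Wilkinson(1963)]{wilkinson1963}
J.~H. Wilkinson. \emph{Rounding Errors in Algebraic Processes}.
Prentice-Hall, 1963.

\end{thebibliography}

\appendix
\section{Proofs from Section~\ref{sec:theory}}\label{app:proofs}

\subsection{The main theorem}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
An affine map with positive semidefinite linear part is the gradient of a convex
function. The map $x\mapsto m+B_t(\Sigma)x$ pushes $\rho$ to $\mu$ because
$B_t(\Sigma)B_t(\Sigma)^\top=\Sigma$. It is optimal for $c_t$ because
$A_tB_t(\Sigma)A_t^{-1}=A_t^{-1}(Q_t\Sigma Q_t)^{1/2}A_t^{-1}\succeq0$.

Likewise, the Brenier map from $\cN(0,I)$ to $\cN(b,V)$ is $z\mapsto b+V^{1/2}z$.
Apply this in \eqref{eq:cb} to $\mu_1=\cN(m_1,\Sigma_{11})$ and then to
\[
  \mu_{2|1}(\cdot\,|\,m_1+\Sigma_{11}^{1/2}x_1)
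  =\cN\bigl(m_2+\Sigma_{21}\Sigma_{11}^{-1/2}x_1,\;
  \Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}\bigr)
\]
to get $\TCB(x)=m+\sL_\Sigma x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write $B=B_t(S)$ and $\delta=t+\|S-\Sigma\|$. By the definition of $B$,
\begin{align}\label{eq:structure}
  BB^\top=S,\qquad
  Q_tB=\begin{pmatrix}B_{11}&B_{12}\\ tB_{21}&tB_{22}\end{pmatrix}\succeq0 .
\end{align}
The first relation gives $\|B\|^2=\tr S\lesssim1+\delta$. The second gives
$B_{11},B_{22}\succeq0$ and $B_{12}=tB_{21}^\top$. Set
\[
  K\defeq\begin{pmatrix}B_{11}&0\\ B_{21}&B_{22}\end{pmatrix}.
\]
If $\delta\le1$, then $\|K\|\le\|B\|\lesssim1$, so
\begin{align*}
  \|B-K\|&=t\|B_{21}\|\lesssim\delta,\\
  \|KK^\top-\Sigma\|&\le2\|B\|\,\|B-K\|+\|S-\Sigma\|\lesssim\delta .
\end{align*}
By Lemma~\ref{lem:chol}(b) below, $\sL$ is Lipschitz on a neighborhood of $\Sigma$
consisting of positive definite matrices. The last bound provides
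$\delta_0\in(0,1]$, independent of $S$ and $t$, such that $KK^\top$ lies in this
neighborhood whenever $\delta\le\delta_0$. In that case $K=\sL_{KK^\top}$ by
Lemma~\ref{lem:chol}(a), and
\[
  \|B-\sL_\Sigma\|\le\|B-K\|+\|\sL_{KK^\top}-\sL_\Sigma\|\lesssim\delta .
\]
If $\delta>\delta_0$, then simply
$\|B-\sL_\Sigma\|\le\|B\|+\|\sL_\Sigma\|\lesssim1+\delta\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\rho$ has mean zero and identity covariance, and
$\E\|\widehat m-m\|^2=\tr\Sigma/n$,
\begin{align}\label{eq:risk}
  \E\|\widehat T_t-\TCB\|^2_{L^2(\rho)}
  =\frac{\tr\Sigma}{n}+\E\|B_t(\widehat\Sigma)-\sL_\Sigma\|^2 .
\end{align}
By Proposition~\ref{prop:key}, the last term is
$\lesssim t^2+\E\|\widehat\Sigma-\Sigma\|^2$. It remains to recall why
$\E\|\widehat\Sigma-\Sigma\|^2\lesssim n^{-1}$. With $Z_i=Y_i-m$,
$\bar Z=\widehat m-m$ and normalization by $n$,
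\[
  \widehat\Sigma-\Sigma=\frac1n\sum_{i=1}^n(Z_iZ_i^\top-\Sigma)-\bar Z\bar Z^\top .
\]
The first term is an average of centered i.i.d.\ matrices, so its mean square is
at most $\E\|Z_1\|^4/n$. The second has mean square $\E\|Z_1\|^4/n^2$, as $\bar Z$
has the law of $Z_1/\sqrt n$. Normalizing by $n-1$ adds $\widehat\Sigma/(n-1)$,
whose mean square is $O(n^{-2})$.
\end{proof}

\begin{lemma}[Block Cholesky factors]\label{lem:chol}
\textup{(a)} If $K_{12}=0$, $K_{11},K_{22}\succeq0$ and $KK^\top\succ0$, then
$K=\sL_{KK^\top}$.
\textup{(b)} The map $S\mapsto\sL_S$ is locally Lipschitz on $\{S\succ0\}$.
\end{lemma}

\begin{proof}
(a) The blocks of $S=KK^\top$ are $S_{11}=K_{11}^2$, $S_{21}=K_{21}K_{11}$ and
$S_{22}=K_{21}K_{21}^\top+K_{22}^2$. Solving for $K_{11}$, $K_{21}$ and $K_{22}$ in
turn gives \eqref{eq:chol}.

(b) Formula \eqref{eq:chol} is composed of sums and products, and of inverses and
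square roots of positive definite matrices. Only the square root needs comment.
For $X,Y\succeq\lambda I$ with $\lambda>0$, put $D=X-Y$. Then $X^2-Y^2=XD+DY$, so
\[
  2\lambda\|D\|^2\le\tr\bigl(D(X+Y)D\bigr)=\tr\bigl(D(X^2-Y^2)\bigr)
  \le\|D\|\,\|X^2-Y^2\| .
\]
Thus the square root is $(2\lambda)^{-1}$-Lipschitz on $\{M\succeq\lambda^2I\}$.
\end{proof}

\subsection{The lower bound and the entropic map}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $B=B_t(\widehat\Sigma)$. The upper-right block of $B-\sL_\Sigma$ is
$tB_{21}^\top$, so by \eqref{eq:risk} it suffices to show that
$\E\|B_{21}\|^2\ge\|\Sigma_{21}\|^2/(16\tr\Sigma)$. From \eqref{eq:structure},
$\widehat\Sigma_{21}=B_{21}B_{11}+tB_{22}B_{21}$ and $\|B\|^2=\tr\widehat\Sigma$.
Under either normalization, $\E\widehat\Sigma=\alpha\Sigma$ with
$\alpha\in[\tfrac12,1]$. By Jensen's inequality and Cauchy--Schwarz,
\[
  \tfrac12\|\Sigma_{21}\|\le\E\|\widehat\Sigma_{21}\|
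  \le2\,\E\bigl[\|B\|\,\|B_{21}\|\bigr]
  \le2\bigl(\tr\Sigma\cdot\E\|B_{21}\|^2\bigr)^{1/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropic}]
The change of variables $(x,y)\mapsto(A_tx,A_ty)$ preserves the KL term. We may
therefore apply \eqref{eq:janati} with $U=Q_t$, $V=A_t\Sigma A_t$ and $b=A_tm$, and
change back. Writing $H=\tfrac\eps2Q_t^{-1}$, we find
\begin{align*}
  T_{\eps,t}(x)
  &=m+Q_t^{-1}\Bigl[\bigl(Q_t\Sigma Q_t+\tfrac{\eps^2}{4}I\bigr)^{1/2}
    -\tfrac\eps2I\Bigr]x\\
  &=m+\bigl(B_t(\Sigma+H^2)-H\bigr)x .
\end{align*}
Proposition~\ref{prop:key} with $S=\Sigma+H^2$ yields
\[
  \|T_{\eps,t}-\TCB\|_{L^2(\rho)}=\|B_t(\Sigma+H^2)-H-\sL_\Sigma\|
  \lesssim t+\|H\|^2+\|H\| .
\]
Since $\|H\|\le\sqrt d\,\eps/(2t)$, squaring gives the claim.
\end{proof}

\end{document}
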